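# A Short Proof for the Line-Constrained k-median via Farthest Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line-constrained $k$-median problem asks for at most $k$ facilities on a given line that minimize the total weighted distance from $n$ points in the plane to their nearest facilities. Gawrychowski and Zatorski showed that, for $L_1$, $L_\infty$ and every line, it can be solved in $O(kn\log n)$ time and, if $k=\Omega(\log n)$, in $n2^{O(\sqrt{\log k\log\log n})}\log n$ time. We give a short proof of this theorem. We keep their reduction to the $k$-link path problem, but express its edge weights through the distance to the *farther* of two facilities. This distance is both a maximum over an interval and a maximum of three linear terms. The first description gives the Monge property without case analysis, and the second gives fast edge queries without any geometry of bisectors.

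**Keywords:** $k$-median · Monge property · Farthest distance

## 1 Introduction

We are given a set $P$ of $n$ points in the plane with weights $w(p)>0$, an arbitrary line $\chi$, and an integer $k\ge1$. The *line-constrained $k$-median problem* is to find a nonempty set $Q\subset\chi$ of at most $k$ facilities minimizing

$$S(Q)=\sum_{p\in P}w(p)\min_{q\in Q}d(p,q).$$

Here $d$ is the $L_1$ or the $L_\infty$ distance. Arithmetic operations and comparisons on real numbers take unit time.

Wang and Zhang [10] treated horizontal lines through a reduction to the minimum weight $k$-link path problem. Gawrychowski and Zatorski [6] handled all lines with a different graph, whose nodes are candidate positions of facilities. A more general problem, in which each client has a unimodal cost function on a line, was studied by Hsu, Lowe and Tamir [7]. Chen and Xu [4] recently applied Monge path algorithms to its piecewise linear version. For $k=O(\log n)$, their stated bound specializes here to $O(kn\log^2 n)$, a logarithmic factor above that of [6].

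We reprove the main theorem of [6], with the same bounds and for every line:

| Metric | Range of $k$ | Time |
|---|---|---|
| $L_1$, $L_\infty$ | any | $O(kn\log n)$ |
| $L_1$, $L_\infty$ | $k=\Omega(\log n)$ | $n2^{O(\sqrt{\log k\log\log n})}\log n$ |

The overall plan comes from [6]: the candidates, the weights of the edges between them, and the use of range sums and of the path algorithms [1, 9]. Our contribution is to derive everything from one quantity, the distance from a point to the farther of two facilities. This shortens both long parts of the original argument.

- **The Monge property.** In [6] it takes three auxiliary inequalities and four cases, and the source and sink edges are defined and computed separately. Here all edges have one formula, and the property is the familiar submodularity of the maximum (Lemma 7).
- **Edge queries.** In [6] the points that prefer one facility to another are cut into regions, which are handled using the corners of a bounding box, a set difference and a rotation. Here we only ask which of three linear terms is the largest (Lemma 8).

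The only outside results that the proof needs are the two general path algorithms in Lemma 2, which [6] uses as well.

## 2 Preliminaries

Consider the DAG on nodes $0,\dots,N-1$ that has an edge of real weight $c(i,j)$ for every $i<j$. An *$\ell$-link path* is a path from $0$ to $N-1$ with exactly $\ell$ edges.

**Definition 1.** The weights are *concave Monge* if
$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad\text{whenever } i<i'<j<j'.$$

**Lemma 2 ([1, 2, 9]).** *Let $1\le\ell<N$. If the weights are concave Monge and each is available in constant time, then a minimum weight $\ell$-link path can be found in $O(N\ell)$ time and, for $\ell=\Omega(\log N)$, in $N2^{O(\sqrt{\log\ell\log\log N})}$ time.*

The first bound is dynamic programming with the SMAWK algorithm [1] (see [2]), and the second is due to Schieber [9]. The signs of the weights are irrelevant, because adding a constant to every edge preserves both the Monge property and the optimal $\ell$-link paths.

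We also need a standard data structure. For completeness we include its construction, which uses path copying [8].

**Lemma 3.** *A set of $n$ points in the plane, each carrying a real value, can be preprocessed in $O(n\log n)$ time so that the total value in any quadrant $\{x\ge\xi,\ y\ge\eta\}$ can be found in $O(\log n)$ time. Either inequality may be made strict.*

*Proof.* Build a balanced binary tree with one leaf per point, in order of decreasing $y$. Every node stores the sum of the leaves below it, and initially all leaves hold $0$. Write the values into the leaves in order of decreasing $x$. Each time, copy the $O(\log n)$ affected nodes instead of overwriting them, so that all versions of the tree remain available.

For a query, two binary searches give the number $r$ of points satisfying the condition on $x$ and the number $r'$ satisfying the condition on $y$. The answer is the sum of the first $r'$ leaves in version $r$, which is a sum of $O(\log n)$ stored numbers. □

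## 3 Normalizing the Input

Since $|x|+|y|=\max\{|x+y|,|x-y|\}$, the map $(x,y)\mapsto(x+y,x-y)$ turns $L_1$ into $L_\infty$. We therefore work in $L_\infty$. After swapping the coordinates if necessary and translating, we have $\chi=\{(t,at):t\in\mathbb R\}$ with $|a|\le1$. We identify the facility $(t,at)$ with the number $t$. Its distance from $p=(x_p,y_p)$ is
$$d_p(t)=\max\{|t-x_p|,\ |y_p-at|\}.$$

Let $\sigma_p=1$ if $y_p\ge ax_p$, and $\sigma_p=-1$ otherwise. Then
$$-\sigma_p(y_p-at)=-|y_p-ax_p|+\sigma_pa(t-x_p)\le|t-x_p|,$$
so one of the four linear terms in $d_p$ is redundant:
$$d_p(t)=\max\{\,t-x_p,\ \ x_p-t,\ \ \sigma_p(y_p-at)\,\}.\tag{1}$$

Thus $d_p$ is convex and piecewise linear, and tends to $+\infty$ in both directions. It has one or two breakpoints, computable in constant time. By convexity, for $s\le t$,
$$\max\{d_p(s),d_p(t)\}=\max_{u\in[s,t]}d_p(u).\tag{2}$$

## 4 Placing a Single Facility

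Let $t_1<\dots<t_m$ be the distinct breakpoints of all the functions $d_p$. We call them *candidates*. We have $m\le2n$, and the list can be computed in $O(n\log n)$ time.

**Lemma 4.** *Some optimal solution consists of exactly $\min\{k,m\}$ candidates.*

*Proof.* Take any solution, assign each point to a nearest facility, and drop the unused facilities. A facility serving the set $A$ pays $\sum_{p\in A}w(p)d_p(t)$. This piecewise linear function tends to $+\infty$ in both directions. It therefore attains its minimum at a breakpoint, which is a candidate, and we move the facility there. Then we add candidates until there are $\min\{k,m\}$ of them. No step increases the cost, so the best of the finitely many sets of this form is optimal. □

## 5 Placing k Facilities

If $k\ge m$, we return all candidates. Assume from now on that $k<m$.

We add two sentinels $t_0=-R$ and $t_{m+1}=R$, where
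$$R=1+\max_{p\in P}\bigl(|x_p|+d_p(t_1)+d_p(t_m)\bigr).$$
Because $d_p(t)\ge|t|-|x_p|$ for all $t$, we have $|t_1|,|t_m|<R$ and $d_p(\pm R)>d_p(t_1)+d_p(t_m)$. So $t_0<t_1<\dots<t_{m+1}$, and by (2) every point of $P$ is farther from both sentinels than from any candidate.

**Definition 5.** For $0\le i\le j\le m+1$, let
$$F(i,j)=\sum_{p\in P}w(p)\max\{d_p(t_i),d_p(t_j)\}.$$
The *candidate DAG* has nodes $0,\dots,m+1$ and, for all $i<j$, an edge of weight
$$c(i,j)=F(j,j)-F(i,j).$$

Its $(k+1)$-link paths correspond bijectively to the sets of $k$ candidates.

**Lemma 6.** *The path $0=i_0<i_1<\dots<i_{k+1}=m+1$ has weight $S(\{t_{i_1},\dots,t_{i_k}\})-F(0,0)$.*

*Proof.* Fix $p$, write $v_r=d_p(t_{i_r})$, and let $v_h$ be the smallest of $v_0,\dots,v_{k+1}$. The minimum is not attained at a sentinel, so $v_h$ is the distance from $p$ to its nearest facility. By (2), the sequence is nonincreasing up to $v_h$ and nondecreasing from there on. Hence
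$$\sum_{r=1}^{k+1}\bigl(v_r-\max\{v_{r-1},v_r\}\bigr)=\sum_{r=1}^{h}(v_r-v_{r-1})=v_h-v_0.$$
Multiply by $w(p)$ and sum over $p$. □

**Lemma 7.** *The weights $c$ are concave Monge.*

*Proof.* Let $i<i'<j<j'$. The terms $F(j,j)$ and $F(j',j')$ cancel from the required inequality, leaving
$$F(i,j')+F(i',j)\le F(i,j)+F(i',j').$$
Fix $p$, and let $M$ and $M'$ be the maxima of $d_p$ on $[t_i,t_j]$ and on $[t_{i'},t_{j'}]$. On their union $[t_i,t_{j'}]$ the maximum is $\max\{M,M'\}$. On their intersection $[t_{i'},t_j]$ it is at most $\min\{M,M'\}$. By (2), the point $p$ contributes at most $w(p)(M+M')$ to the left side, and exactly that much to the right side. □

**Lemma 8.** *After $O(n\log n)$ time of preprocessing, any $F(i,j)$, and hence any $c(i,j)$, can be computed in $O(\log n)$ time.*

*Proof.* We treat the points with $\sigma_p=1$ and those with $\sigma_p=-1$ separately and add the results. Fix the sign $\sigma$. Taking the maximum in (1) term by term, and using $t_i\le t_j$, gives
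$$\max\{d_p(t_i),d_p(t_j)\}=\max\{A_p+\alpha,\ B_p+\beta,\ C_p+\gamma\},$$
where
$$(A_p,B_p,C_p)=(-x_p,\ x_p,\ \sigma y_p),\qquad(\alpha,\beta,\gamma)=\bigl(t_j,\ -t_i,\ \max\{-\sigma at_i,-\sigma at_j\}\bigr).$$
The first triple depends only on the point, and the second only on the query.

Group the points by the first term that attains the maximum. The first group consists of the points with
$$A_p-B_p\ge\beta-\alpha\qquad\text{and}\qquad A_p-C_p\ge\gamma-\alpha.$$
This is a quadrant query on the fixed points $(A_p-B_p,\ A_p-C_p)$. The group contributes $\sum w(p)A_p+\alpha\sum w(p)$, and Lemma 3 supplies both sums, using the values $w(p)A_p$ and $w(p)$ respectively. The other two groups are handled in the same way, with a strict inequality in each comparison against an earlier term. In total we use a constant number of structures from Lemma 3 and query each once. □

**Theorem 9 (Gawrychowski and Zatorski [6]).** *For any line, the line-constrained $k$-median problem in $L_1$ and in $L_\infty$ can be solved in $O(kn\log n)$ time and, if $k=\Omega(\log n)$, in $n2^{O(\sqrt{\log k\log\log n})}\log n$ time.*

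*Proof.* Normalize the input and compute the candidates. If $k\ge m$, we are done by Lemma 4. Otherwise, by Lemmas 4 and 6, the inner nodes of a minimum weight $(k+1)$-link path in the candidate DAG form an optimal solution. By Lemma 7, we may find this path using Lemma 2 with $N=m+2\le2n+2$ and $\ell=k+1$. Answering its weight queries with Lemma 8 multiplies the running time by $O(\log n)$. All preprocessing takes $O(n\log n)$ time, which is within both bounds. □

*Remarks.* Neither of the following is used above.

1. The linear time bound of [6] for $k=1$ also has a short derivation. We have
$$2d_p(t)=|(1+a)t-(x_p+y_p)|+|(1-a)t-(x_p-y_p)|,$$
and each summand is either constant or a positive multiple of some $|t-z|$. The optimum is therefore a weighted median of at most $2n$ numbers, which can be found in $O(n)$ time by repeated median selection [3].
2. A recent preprint of Chi and Lian [5] finds the path of Lemma 2 in $O(N\log(\ell+1))$ time. Substituting their algorithm, either here or in [6], gives $O(n\log n\log(k+2))$ time for every $k$. That improvement is due entirely to their result.
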